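\documentclass[acmsmall,nonacm]{acmart}
\usepackage{amsmath,amsthm}
\newtheorem{result}{Result}
\newcommand{\set}[1]{\{ #1 \}}
\newcommand{\kclique}{k\text{-}\mathsf{CLIQUE}_\beta}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The Cost of Excluding 3-Augmenting Paths in the Distributed Vertex Partition Model under Dynamic Graph Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how to maintain a maximal matching without 3-augmenting paths while an adversary inserts and deletes edges in an initially empty graph with $n$ vertices. Neiman and Solomon solved this problem in $O(\sqrt m)$ time per update, where $m$ is the number of edges, and the same bound reappears in the distributed versions of their algorithm. For $k$ players who each host a share of the vertices and can exchange $\beta$ words per link and round, Robinson and Zhu obtained $O(\lceil \sqrt m/(\beta k)\rceil)$ expected rounds per update with a memoryless algorithm.

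We show that much less communication suffices if we amortize over the updates and let each player store $O(n)$ words:
\begin{itemize}
\item For bipartite graphs, there is a deterministic algorithm with an amortized update time of $O(\log^2 n)$ rounds, even if $\beta=1$ and $k=2$.
\item For general graphs, there is a deterministic algorithm with an amortized update time of $O(\lceil\sqrt{n/(\beta k)}\,\rceil)$ rounds. On dense graphs this is the square root of the previous bound.
\end{itemize}
We also identify two settings in which $\sqrt m$ cannot be substantially improved, even on bipartite graphs. For $k\ge 8$, every memoryless and output-stable Las Vegas algorithm needs $\Omega(n/(\beta k^2\log n))$ expected rounds for some single deletion. Assuming the OMv conjecture, no sequential algorithm has amortized update and query time $O(m^{1/2-\varepsilon})$ for any constant $\varepsilon>0$, so the exponent of Neiman and Solomon is optimal.
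\end{abstract}
\maketitle

\section{Introduction}

Systems for processing large graphs, such as Pregel~\cite{pregel}, split a graph among machines by giving each machine some of the vertices along with their adjacency lists. When the graph changes, the machines should repair their solution with little communication. The cost of a repair depends on how hard it is to see that the solution is broken. An edge between two free vertices is stored in a single adjacency list, so a machine that knows the matching notices it at once. An augmenting path of length three is harder to notice, because its two unmatched edges may be stored on different machines. Detecting it amounts to finding a common element of two sets held by different parties.

The known way around this difficulty goes back to Neiman and Solomon~\cite{NS}: rearrange the matching until every free vertex has degree $O(\sqrt m)$, and then inspect its entire neighborhood. This takes $O(\sqrt m)$ time per update, and the idea has since been carried over to several distributed models~\cite{ILMP,ALS,RZ}. In this paper we ask whether the cost of $\sqrt m$ is inherent in the problem. We show that it is inherent for running time, under a standard conjecture, but not for communication.

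\subsection{The $k$-Clique Message Passing Model}

We use the $\kclique$ model of~\cite{LRZ,RZ}. The graph $G=(V,E)$ has vertex set $V=\set{1,\dots,n}$, and its vertices are divided among $k$ players, where $2\le k\le n$. Each player \emph{hosts} $O(\frac nk\log n)$ vertices. Its input lists the neighbors of these vertices and the hosts of those neighbors. Time is divided into synchronous rounds. In one round, each player may send $\beta\ge1$ words to every other player, where a word consists of $O(\log n)$ bits. Every edge of the matching must be output by the hosts of both its endpoints.

The model becomes interesting only when memory is limited. With unlimited memory, the players could announce each update and keep complete copies of $G$. We consider two limits. An algorithm is \emph{memoryless}~\cite{RZ} if, from one update to the next, a player retains only its input and its output. An algorithm uses \emph{linear memory} if each player stores $O(n)$ words in addition to its input. This is the length that a single adjacency list can have, whereas the graph may have $\Theta(n^2)$ edges.

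\subsection{Dynamic Updates}

The graph initially has no edges. Each update inserts or deletes one edge and is revealed to the hosts of its endpoints. The players then communicate until their output is valid again. The adversary chooses the partition, and it may inspect the states of all players before choosing each update. An algorithm has \emph{amortized update time} $f$ if, for every $T$, the first $T$ updates take at most $fT$ rounds in total.

\medskip\noindent\textbf{Matchings without 3-Augmenting Paths.}
A vertex is \emph{free} with respect to a matching $M$ if no edge of $M$ contains it. A \emph{3-augmenting path} is a path $(u,a,b,w)$ in which $\set{a,b}\in M$ and $u,w$ are distinct free vertices. We call $M$ \emph{3-maximal} if it is maximal and has no 3-augmenting path. Such a matching has at least $\frac23$ of the maximum size~\cite{HK}. An algorithm is \emph{output-stable}~\cite{RZearly} if it leaves the matching unchanged after every insertion under which the matching remains 3-maximal.

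\subsection{Contributions and Technical Challenges}

Robinson and Zhu~\cite{RZ} maintain a 3-maximal matching in $O(\lceil\sqrt m/(\beta k)\rceil)$ expected rounds per update. Their algorithm is Las Vegas, memoryless and output-stable. Our main result removes the polynomial dependence on the size of the graph, at the price of memory and amortization.

\begin{result}[informal]\label{res:1}
On bipartite graphs, a deterministic algorithm with linear memory can maintain a 3-maximal matching with an amortized update time of $O(\log^2 n)$ rounds.
\end{result}

The algorithm never searches for a 3-augmenting path. Instead, all players store the same fractional matching, whose support has no cycle of length at most $2\lceil\log_2 n\rceil$. They improve it by local steps that either increase its size or spread its weight more evenly. Each step uses at most \emph{one} edge outside the support, so some player can discover it without help. The difficulty is to show that steps of this kind suffice to exclude an obstruction consisting of \emph{two} unknown edges.

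Suppose that both endpoints of a support edge have a neighbor with spare capacity. If there is spare capacity nearby in the support, then one of the two unknown edges already lets us increase the size. If there is none, the girth condition forces an edge of large weight to lie nearby. Each of the two unknown edges then defines a step directed towards this heavy edge, and either step on its own may be useless. However, when we add their effects, the weights of the intermediate edges cancel, which shows that at least one of the steps is an improvement.

This argument uses bipartiteness, and we do not know whether polylogarithmic update time is possible in general graphs. For these we obtain a polynomial improvement by a different method.

\begin{result}[informal]\label{res:2}
On general graphs, a deterministic algorithm with linear memory can maintain a 3-maximal matching with an amortized update time of $O(\lceil\sqrt{n/(\beta k)}\,\rceil)$ rounds.
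\end{result}

This bound is asymptotically smaller than $\sqrt m/(\beta k)$ when $\beta k\le n$ and $m=\omega(n\beta k)$. Here the players arrange the relevant matching edges into a small number of alternating paths. Along one such path, the set intersection problem reduces to comparing two positions.

We complement the algorithms with two lower bounds.

\begin{result}[informal]\label{res:3}
The following hold for maintaining a 3-maximal matching, even on bipartite graphs.
\begin{enumerate}
\item[(a)] For $k\ge8$, every memoryless and output-stable Las Vegas algorithm needs $\Omega(n/(\beta k^2\log n))$ expected rounds for some single deletion.
\item[(b)] Unless the OMv conjecture fails, no sequential algorithm has amortized update and query time $O(m^{1/2-\varepsilon})$ for a constant $\varepsilon>0$, even if it is randomized and the adversary is oblivious.
\end{enumerate}
\end{result}

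Part~(a) shows that, for constant $k\ge 8$, the algorithm of~\cite{RZ} is optimal in its class up to a factor $O(\log n)$. It is a bound for one update and not an amortized bound. The statement is due to Robinson and Zhu: it appears in an earlier version~\cite{RZearly} of their paper and is absent from~\cite{RZ}. We give an independent proof with a different construction. Part~(b) shows that the exponent in the running time of~\cite{NS} is conditionally optimal. Together with Result~\ref{res:1}, it gives an exponential gap, under OMv, between the amortized time and the amortized two-party communication needed for the bipartite problem.

\subsection{Additional Related Work}

Li, Robinson and Zhu~\cite{LRZ} studied dynamic maximal matching in the $\kclique$ model. Besides single updates, Robinson and Zhu~\cite{RZ} also treat batches of insertions. Italiano et al.~\cite{ILMP} maintain a 3-maximal matching in a dynamic version of the MPC model, and Antaki, Liu and Solomon~\cite{ALS} maintain a $\frac23$-approximate matching with $O(\sqrt m)$ amortized messages in the \textsf{CONGEST} model. These two models restrict memory or communication links in ways that ours does not. In the static two-party setting, a maximum matching can be computed with $\widetilde O(n)$ bits in bipartite graphs~\cite{BBEMN} and with $\widetilde O(n^{3/2})$ bits in general graphs~\cite{CJSY}.

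If only the approximation ratio matters, one can recompute the matching periodically and do almost nothing in between~\cite{GP}. This does not work for maximality or 3-maximality, since a single update can destroy them. For maximality alone, deterministic sequential algorithms with update time polynomially below $n$ were found recently~\cite{BBKS,CKS}. Theorem~\ref{thm:omv} shows that, under OMv, they cannot be extended to 3-maximal matchings.

The earlier conditional lower bounds that we know of either require augmenting paths of length five or more to be excluded as well~\cite{AVW,HKNS,KPP}, or apply only to restricted classes of algorithms~\cite{KN20}. A preprint of Kashyop and Narayanaswamy~\cite{KN18} asks whether a 3-maximal matching can be maintained in $o(\sqrt m)$ time, and claims an expected amortized bound of $O(\sqrt n)$ against an oblivious adversary. By Theorem~\ref{thm:omv}, that claim and the OMv conjecture cannot both hold.

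Several of our ingredients are borrowed. Adding an edge only when its endpoints are far apart is the rule of the greedy spanner~\cite{ADDJS}. Bounding the number of local repairs by a quadratic potential is familiar from edge degree constrained subgraphs~\cite{BS}. Moving a free vertex by taking over a matched neighbor is the basic step of~\cite{NS,RZ}.

\section{Preliminaries}

In both algorithms, all players hold identical copies of a \emph{shared state} of $O(n)$ words. At the start of an update, the host of the smaller endpoint announces the update to everyone. All further communication consists of probes. A \emph{probe} is a linearly ordered set of vertex pairs, which is described implicitly by information that all players have. Its \emph{answer} is the first pair that is an edge of $G$, or ``none''.

\begin{lemma}\label{lem:probe}
All players can learn the answers to $q$ probes in $O(\lceil q/(\beta k)\rceil)$ rounds.
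\end{lemma}
\begin{proof}
Make each player responsible for at most $\lceil q/k\rceil$ probes. For every probe, each player finds the first pair that occurs in its own adjacency lists, if any, and sends it to the responsible player. That player sends the first of these pairs to everyone. Every edge occurs in some adjacency list, so the answer is correct. Each link carries $O(\lceil q/k\rceil)$ words.
\end{proof}

We also need two standard facts. Throughout, let $r=\lceil\log_2 n\rceil$.

\begin{lemma}\label{lem:girth}
Let $S$ be a graph with at most $n$ vertices and no cycle of length at most $2r$. Then every vertex is within distance $r-1$ of a vertex of degree at most $2$, and $S$ has at most $2n$ edges.
\end{lemma}
\begin{proof}
If all vertices within distance $r-1$ of $v$ have degree at least $3$, then at least $3\cdot2^{r-1}>n$ non-backtracking walks of length $r$ start at $v$. Two of them end at the same vertex, which yields a cycle of length at most $2r$. The first claim follows. It applies to all subgraphs of $S$, so we can remove the vertices one at a time, each together with at most two edges.
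\end{proof}

\begin{lemma}[K\H{o}nig~\cite{Konig}]\label{lem:konig}
The edges of a bipartite multigraph of maximum degree at most $K$ can be partitioned into $K$ matchings. In particular, each of these matchings covers all vertices of degree exactly $K$.
\end{lemma}

\section{A Fully Dynamic Algorithm for Bipartite Graphs}

This section proves Result~\ref{res:1}.

\begin{theorem}\label{thm:bip}
Suppose that $G$ starts without edges and is bipartite after every update. There is a deterministic $\kclique$ algorithm with linear memory that maintains a 3-maximal matching and handles any $T$ insertions and deletions in $O(T\log^2 n)$ rounds. It sends $O(k)$ words in total per round.
\end{theorem}

The players do not need to know the bipartition, and it may change over time.

\subsection{Description of the Algorithm}

Let $K=4r$. The shared state assigns an integer weight $x(e)\ge0$ to every edge $e\in E$. The \emph{load} of a vertex is the total weight of its incident edges. The \emph{support} $S$ is the graph on $V$ formed by the edges of positive weight. In this section, $\dist$ denotes distance in $S$, and it is infinite between different components. We maintain two invariants:
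\begin{enumerate}
\item[(I1)] Every vertex has load at most $K$.
\item[(I2)] $S$ has no cycle of length at most $2r$.
\end{enumerate}
By (I2) and Lemma~\ref{lem:girth}, $x$ can be stored in $O(n)$ words. A vertex is \emph{full} if its load is $K$, and \emph{open} otherwise. We define the \emph{size} and the \emph{energy} of $x$ by
\[
|x|=\sum_{e}x(e),\qquad Q(x)=\sum_e x(e)^2 .
\]

\begin{definition}\label{def:push}
A simple path $(v_0,\dots,v_t)$ in $G$ with edges $e_1,\dots,e_t$, where $1\le t\le4r$, is \emph{admissible} if
\begin{enumerate}
\item[(a)] $v_0$ is open and, if $t$ is odd, $v_t$ is open too;
\item[(b)] $e_2,\dots,e_t$ belong to $S$;
\item[(c)] $e_1$ belongs to $S$, or $\dist(v_0,v_1)\ge2r$.
\end{enumerate}
\emph{Pushing} along the path adds $1$ to the weights of $e_1,e_3,\dots$ and subtracts $1$ from the weights of $e_2,e_4,\dots$. An admissible path is an \emph{augmentation} if $t$ is odd. It is a \emph{slide} if $t$ is even and pushing along it decreases $Q$ by at least $r$.
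\end{definition}

The algorithm responds to an update as follows.
\begin{enumerate}
\item An inserted edge receives weight $0$. A deleted edge is removed together with its weight.
\item As long as there is an augmentation or a slide, push along one.
\item Output a matching $M\subseteq E(S)$ that covers all full vertices.
\end{enumerate}

Each iteration of Step~2 needs a single probe. Indeed, whether a sequence of vertices is an augmentation or a slide is determined by $x$, except for the condition $e_1\in E$. The players therefore probe, in lexicographic order, the pairs that would be the first edge of an augmentation or a slide if they were edges of $G$. If an edge is returned, they all push along the lexicographically first such path that begins with it.

Step~3 needs no communication. The matching exists by Lemma~\ref{lem:konig}, applied to the multigraph with $x(e)$ copies of each edge $e$, and all players compute it from $x$ by the same deterministic procedure. We do not bound the number of edges in which consecutive outputs differ.

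The local computation takes polynomial time. By (I2), two vertices are joined in $S$ by at most one path of length at most $r$. Hence a path in $S$ of length at most $4r$ is determined by five of its vertices.

\subsection{Analysis of the Algorithm}

\begin{lemma}\label{lem:inv}
The algorithm preserves (I1) and (I2) and keeps all weights nonnegative.
\end{lemma}
\begin{proof}
This is clear for Step~1. A push decreases weights only on edges of $S$. It raises the load of $v_0$ by one, raises or lowers the load of $v_t$ by one according to whether $t$ is odd or even, and changes no other load. So (I1) follows from condition~(a). The only edge that can enter $S$ is $e_1$. If it does, condition~(c) ensures that every cycle through it has length at least $2r+1$.
\end{proof}

The next two lemmas describe the state at the end of Step~2. The word ``neighbor'' always refers to the graph $G$.

\begin{lemma}\label{lem:near}
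Suppose that a vertex $a$ has an open neighbor, and that there is an open vertex $z$ for which $\dist(a,z)$ is even and at most $2r$. Then there is an augmentation.
\end{lemma}
\begin{proof}
Let $u$ be an open neighbor of $a$. The vertices $a$ and $z$ lie on the same side of the bipartition, and $u$ lies on the other side. If $\dist(u,z)\le4r$, a shortest path from $u$ to $z$ in $S$ has odd length and is an augmentation. Otherwise $\dist(u,a)>2r$, and so $u$ does not lie on a shortest path from $a$ to $z$. The edge $\set{u,a}$ followed by this path is then an augmentation of length at most $2r+1$.
\end{proof}

\begin{lemma}\label{lem:key}
Suppose that there is no augmentation and no slide. Then
\begin{enumerate}
\item[(a)] no edge of $G$ joins two open vertices, and
\item[(b)] every edge of $S$ has an endpoint without an open neighbor.
\end{enumerate}
\end{lemma}
\begin{proof}
Part~(a) is the case $z=a$ of Lemma~\ref{lem:near}. For~(b), assume that $\set{a,b}$ is an edge of $S$, that $u$ is an open neighbor of $a$, and that $w$ is an open neighbor of $b$.

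We first show that every open vertex has distance more than $2r$ from both $a$ and $b$. Suppose that an open vertex $z$ has distance at most $2r$ from one of them. Since $S$ is bipartite, $\dist(a,z)$ and $\dist(b,z)$ differ by exactly one, and the even one of these two numbers is at most $2r$. Lemma~\ref{lem:near}, applied to $a$ or to $b$, now gives an augmentation, which is a contradiction.

Next we find a heavy edge. By Lemma~\ref{lem:girth}, some vertex within distance $r-1$ of $b$ has degree at most $2$ in $S$. This vertex is full by the previous paragraph, so it has an incident edge $f$ with $x(f)\ge K/2=2r$. If $f\neq\set{a,b}$, take a shortest path in $S$ between the vertex sets $\set{a,b}$ and $f$, and extend it by these two edges. After exchanging the names $(a,u)$ and $(b,w)$ if necessary, we obtain in every case a simple path in $S$ that starts at $a$ and has edges
\[
f_0=\set{a,b},\ f_1,\ \dots,\ f_j=f,\qquad\text{where } 0\le j\le r .
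\]
It contains neither $u$ nor $w$, because these vertices are open. Write $x_i=x(f_i)$.

Let $p$ be the largest even number with $p\le j$, and let $\pi_u$ be the path consisting of $\set{u,a}$ followed by $f_0,\dots,f_p$. It has even length $p+2\le4r$, and it is admissible because $\dist(u,a)>2r$. Pushing along it raises $x(\set{u,a})$ from $0$ to $1$ and replaces $x_i$ by $x_i-(-1)^i$ for $0\le i\le p$. The energy would therefore change by
\[
\Delta_u=p+2-2\sum_{i=0}^{p}(-1)^ix_i .
\]
If $j=0$, then $\Delta_u\le2-4r\le-r$, so $\pi_u$ is a slide, a contradiction.

If $j\ge1$, let $q$ be the largest odd number with $q\le j$, and let $\pi_w$ consist of $\set{w,b}$ followed by $f_1,\dots,f_q$. This path also has even length and is admissible. Pushing along $\pi_w$ instead of $\pi_u$ would change the energy by
\[
\Delta_w=q+1+2\sum_{i=1}^{q}(-1)^ix_i .
\]
We have $\set{p,q}=\set{j-1,j}$. In the sum $\Delta_u+\Delta_w$, the terms with $1\le i\le j-1$ cancel, and $x_j$ has coefficient $-2$ for either parity of $j$. Using $x_0\ge1$ and $x_j\ge2r$, we get
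\[
\Delta_u+\Delta_w=2j+2-2x_0-2x_j\le 2r-4r=-2r .
\]
Hence one of $\pi_u$ and $\pi_w$ is a slide, which is again a contradiction.
\end{proof}

\begin{lemma}\label{lem:count}
During the first $T$ updates, the algorithm pushes along at most $KT$ augmentations and at most $4K^2T$ slides.
\end{lemma}
\begin{proof}
Consider any moment of the execution at which there have been $T_+$ insertions and $T_-$ deletions, with $T_++T_-\le T$. An augmentation increases $|x|$ by one, a slide leaves it unchanged, and a deletion decreases it by at most $K$. Since $|x|\le K|E|=K(T_+-T_-)$, the number of augmentations so far is at most $|x|+KT_-\le KT$.

The energy starts at $0$, is never negative, and increases only in augmentations. An augmentation raises at most $2r$ weights by one, each to a value of at most $K$. It therefore adds at most $4rK$ to the energy. Every slide removes at least $r$, so there are at most $4rK\cdot KT/r=4K^2T$ slides.
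\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bip}]
By Lemma~\ref{lem:count}, Step~2 always terminates, and the first $T$ updates use $O(K^2T)=O(T\log^2n)$ probes. Each probe takes $O(1)$ rounds and $O(k)$ words. Since $M$ covers all full vertices, every free vertex is open. Thus $M$ is maximal by Lemma~\ref{lem:key}(a). Since $M\subseteq E(S)$, Lemma~\ref{lem:key}(b) shows that no edge of $M$ has free neighbors at both endpoints, so there is no 3-augmenting path.
\end{proof}

\section{A Fully Dynamic Algorithm for General Graphs}

In a general graph, the full vertices may form an odd cycle, and then no matching in the support covers them. To prove Result~\ref{res:2}, we work with an integral matching throughout.

\begin{theorem}\label{thm:general}
There is a deterministic $\kclique$ algorithm with linear memory that maintains a 3-maximal matching of a general graph and, starting without edges, handles any $T$ insertions and deletions in $O(T\lceil\sqrt{n/(\beta k)}\,\rceil)$ rounds.
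\end{theorem}

\subsection{Description of the Algorithm}

Let $D=\lceil\sqrt{n/(\beta k)}\,\rceil$. A \emph{chain of length $t$} is a path $(a_1,b_1,\dots,a_t,b_t)$ in $G$ with $\set{a_i,b_i}\in M$ for all $i$. The shared state contains the matching $M$ and a collection of vertex-disjoint chains of two kinds:
\begin{itemize}
\item A \emph{block} is a chain of length exactly $D$.
\item Every free vertex $h$ has one \emph{trail}, a possibly empty chain of length less than $D$. If the trail is nonempty, its first vertex $a_1$ is adjacent to $h$.
\end{itemize}
An edge of $M$ that lies in no stored chain is \emph{loose}. To \emph{dissolve} a chain means to forget it. A free vertex whose trail is dissolved receives the empty trail.

An insertion changes neither $M$ nor the chains. When an edge $e$ is deleted, we first dissolve the chain, if there is one, that contains $e$ or that is attached to its free vertex by $e$. If $e\in M$, we then remove it from $M$ and give both endpoints empty trails. After either kind of update, we apply the following rules until none of them is applicable.

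\begin{enumerate}
\item[(R1)] If two free vertices are adjacent, augment along the edge between them.
\item[(R2)] If a free vertex $u$ is adjacent to a vertex $b_j$ on the trail of another free vertex $h$, augment along $(h,a_1,b_1,\dots,a_j,b_j,u)$.
\item[(R3)] Suppose that distinct free vertices $u$ and $w$ are adjacent to $a_i$ and $b_j$, respectively, where $i\le j$ and the chain is either a block or the trail of $w$. Then augment along $(u,a_i,b_i,\dots,a_j,b_j,w)$.
\item[(R4)] If a free vertex $u$ is adjacent to an endpoint $a$ of a loose edge $\set{a,b}$, replace $\set{a,b}$ by $\set{a,u}$ in $M$. The trail of the newly free vertex $b$ is $(a,u)$ followed by the former trail of $u$. If this chain has length $D$, it becomes a block and $b$ receives the empty trail.
\end{enumerate}

After each augmentation, we dissolve the chain that the augmenting path traversed, if any, and the trails of its two endpoints. All other chains are disjoint from the path and remain valid.

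\subsection{Analysis of the Algorithm}

\begin{lemma}\label{lem:rules}
If no rule is applicable, then $M$ is 3-maximal.
\end{lemma}
\begin{proof}
The matching is maximal because (R1) does not apply. Suppose that there is a 3-augmenting path. Its middle edge is not loose, because (R4) does not apply. So we can write the path as $(u,a_i,b_i,w)$ for some stored chain. If the chain is a block or the trail of $w$, then (R3) applies with $j=i$. Otherwise it is the trail of a free vertex $h\ne w$, and (R2) applies to $w$ and $b_i$.
\end{proof}

\begin{lemma}\label{lem:rulecount}
During the first $T$ updates, there are at most $T$ augmentations and $O(DT)$ applications of (R4).
\end{lemma}
\begin{proof}
An augmentation increases $|M|$ by one, (R4) preserves it, and a deletion decreases it by at most one. Since $|M|\le|E|$, the number of augmentations never exceeds the number of insertions. The number of loose edges starts at $0$. It grows by at most $D$ in a deletion and by at most $3D+1$ in an augmentation, and each application of (R4) decreases it by one.
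\end{proof}

\begin{lemma}\label{lem:scan}
In $O(D)$ rounds, the players can find an application of (R3) to a block or learn that there is none.
\end{lemma}
\begin{proof}
For each block, probe the pairs $\set{u,a_i}$ with $u$ free, in order of increasing $i$. If the answer is $\set{u_1,a_{i_1}}$, repeat the probe without the vertex $u_1$. Make two analogous probes for the pairs $\set{w,b_j}$ with $w$ free, in order of decreasing $j$. There are at most $n/(2D)$ blocks, so by Lemma~\ref{lem:probe} this takes $O(\lceil n/(D\beta k)\rceil)=O(D)$ rounds.

Suppose that (R3) applies to a block with the edges $\set{u,a_i}$ and $\set{w,b_j}$. If $u_1\ne w$, we may replace the first edge by $\set{u_1,a_{i_1}}$, since $i_1\le i$. If $u_1=w$, then $u\neq u_1$, so the second probe returns an edge $\set{u_2,a_{i_2}}$ with $u_2\ne w$ and $i_2\le i$, and we use that edge. In the same way, we can then replace $\set{w,b_j}$ by one of the other two answers. Hence (R3) applies with two of the returned edges.
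\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For each free vertex $h$, the shared state also records the largest index $j(h)$ such that $h$ is adjacent to the vertex $b_{j(h)}$ of its own trail, or $0$ if there is none. Keeping these values correct takes $O(1)$ probes per update and per application of (R4). The whole state has $O(n)$ words.

Rule~(R3) applies to the trail of $h$ exactly if a free vertex $u\ne h$ is adjacent to some $a_i$ on this trail with $i\le j(h)$. Thus this case, like (R1), (R2) and (R4), is triggered by a single edge from a set of pairs determined by the shared state. One probe finds such an edge if it exists. When the probe answers ``none'', the players run the procedure of Lemma~\ref{lem:scan}. Each run either produces an augmentation or ends the current update, so there are at most $2T$ runs. By Lemma~\ref{lem:rulecount}, the total number of rounds is $O(DT)$. The output is correct by Lemma~\ref{lem:rules}.
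\end{proof}

\section{Lower Bounds}

\subsection{The Lower Bound for Memoryless and Output-Stable Algorithms}

\begin{theorem}\label{thm:memoryless}
Let $8\le k\le n$, with $n$ sufficiently large. Consider a memoryless and output-stable Las Vegas algorithm that maintains a 3-maximal matching of a bipartite graph in the $\kclique$ model. There are a balanced partition and a sequence of insertions followed by one deletion such that the algorithm needs $\Omega(n/(\beta k^2\log n))$ expected rounds for the deletion.
\end{theorem}

Hiding one 3-augmenting path would not be enough, since the algorithm may move the free vertices elsewhere without ever finding the path. We therefore confine a free vertex on each side of the graph to two regions, and we hide a separate instance for each of the four pairs of regions.

\medskip\noindent\textbf{The Graphs.}
Let $N=\lfloor(n-2)/8\rfloor$. A \emph{channel} is a pair $c=(i,j)\in\set{0,1}^2$. Divide the players into eight groups of nearly equal size, two groups $Y_c$ and $Z_c$ for each channel. For $1\le t\le N$, group $Y_c$ hosts a left vertex $y_{c,t}$ and group $Z_c$ hosts a right vertex $z_{c,t}$. In addition, $Y_{(1,0)}$ hosts a left vertex $u$ and $Z_{(0,1)}$ hosts a right vertex $w$. Each group spreads its vertices evenly among its players. The at most seven remaining vertices stay isolated, and we ignore them.

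A \emph{labeling} gives each vertex one of the labels $A_0,A_1,B_0,B_1,\bot$. We require that $u$ has label $A_0$, that $w$ has label $B_0$, and that, for every channel $c=(i,j)$,
\begin{equation}\label{eq:labels}
\begin{aligned}
&\text{the vertices hosted by $Z_c$ have labels in } \set{A_i,B_{1-j},\bot},\\
&\text{the vertices hosted by $Y_c$ have labels in } \set{A_{1-i},B_j,\bot}.
\end{aligned}
\end{equation}
The labels of $u$ and $w$ are consistent with~\eqref{eq:labels}.

Given a labeling, the adversary first inserts $\set{u,w}$ and all edges $\set{y_{c,t},z_{c,t}}$. By maximality, the algorithm outputs this perfect matching. The adversary then inserts all missing edges between left and right vertices that have the same label other than $\bot$. By output-stability, the matching stays the same. Finally, the adversary deletes $\set{u,w}$. The algorithm is memoryless, so a player's knowledge of the labeling at this point consists only of its adjacency lists.

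We call a labeling \emph{typed} if each pair $(c,t)$, with $c=(i,j)$, has one of four types:
\[
\begin{array}{l|cccc}
\text{type} & 1 & 2 & 3 & 4\\ \hline
\text{label of } z_{c,t} & A_i & B_{1-j} & B_{1-j} & \bot\\
\text{label of } y_{c,t} & A_{1-i} & B_j & \bot & A_{1-i}
\end{array}
\]
There are $4^{4N}$ typed labelings. The algorithm must be correct on the other labelings too.

\begin{lemma}\label{lem:hall}
For a typed labeling, every matching of the graph after the deletion has a free left vertex with label $A_0$ or $A_1$, and a free right vertex with label $B_0$ or $B_1$.
\end{lemma}
\begin{proof}
The left vertices with label $A_0$ or $A_1$ are $u$ and the vertices $y_{c,t}$ of types 1 and 4. All their neighbors are vertices $z_{c,t}$ of types 1 and 4, of which there is one fewer. Likewise, the right vertices with label $B_0$ or $B_1$ are $w$ and the vertices $z_{c,t}$ of types 2 and 3, and all their neighbors are vertices $y_{c,t}$ of types 2 and 3.
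\end{proof}

Fix the random bits that the players use for the deletion. With probability $1$, they give a valid output for every labeling on which the algorithm terminates. Fix an integer $\rho\ge0$, and define the \emph{transcript} to be the record of what is sent over each link in the first $\rho$ rounds after the deletion. A typed labeling has \emph{class} $(i,j)$ if the algorithm finishes within $\rho$ rounds and its output has a free left vertex labeled $A_i$ and a free right vertex labeled $B_j$. By Lemma~\ref{lem:hall}, every typed labeling on which the algorithm finishes within $\rho$ rounds has at least one class.

\begin{lemma}\label{lem:rect}
For every channel $c$, at most $3^N4^{3N}$ typed labelings of class $c$ have the same transcript.
\end{lemma}
\begin{proof}
Let $c=(i,j)$. Fix a transcript and the types in the other three channels, and let $\mathcal R$ be the set of typed labelings of class $c$ that agree with these choices. We show that $|\mathcal R|\le3^N$.

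Let Alice simulate $Z_c$ and the groups $Y_{c'}$ with $c'\ne c$. Let Bob simulate $Y_c$ and the groups $Z_{c'}$ with $c'\neq c$. By~\eqref{eq:labels}, the labels create no edge between $Y_c$ and $Z_c$, and there are no edges within a side. Hence Alice's adjacency lists do not depend on the labels of the vertices $y_{c,t}$, and Bob's do not depend on the labels of the vertices $z_{c,t}$.

For $\sigma,\sigma'\in\mathcal R$, form a hybrid labeling that takes the labels of the $z_{c,t}$ from $\sigma$ and those of the $y_{c,t}$ from $\sigma'$. In the hybrid, Alice has the same input as under $\sigma$, and Bob has the same input as under $\sigma'$. By induction on the rounds, the hybrid has the fixed transcript as well. So Alice produces her output for $\sigma$ and Bob produces his output for $\sigma'$, and together these form a 3-maximal matching. In particular, the two outputs agree on every edge $\set{y_{c,t},z_{c,t}}$. The set $J$ of indices $t$ for which this edge is matched is therefore the same throughout $\mathcal R$.

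Under $\sigma$, there is a free left vertex $u^*$ labeled $A_i$. By~\eqref{eq:labels}, it is not hosted by $Y_c$. Thus it belongs to Alice, and in the hybrid it is still free and has the same label. Symmetrically, $\sigma'$ provides a right vertex $w^*$ of Bob that is free and has label $B_j$ in the hybrid. Now consider any index $t$.
\begin{itemize}
\item If $t\in J$, then $(c,t)$ cannot have type 1 in $\sigma$ and type 2 in $\sigma'$. Otherwise $z_{c,t}$ and $y_{c,t}$ would have labels $A_i$ and $B_j$ in the hybrid, and $(u^*,z_{c,t},y_{c,t},w^*)$ would be a 3-augmenting path.
\item If $t\notin J$, then $(c,t)$ cannot have type 4 in $\sigma$ and type 3 in $\sigma'$. Otherwise both labels would be $\bot$ in the hybrid, and $\set{y_{c,t},z_{c,t}}$ would be an isolated edge outside the matching.
\end{itemize}
Since $\sigma$ and $\sigma'$ were arbitrary, each pair $(c,t)$ takes at most three types over $\mathcal R$.
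\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memoryless}]
There are at most $2^{C\rho\beta k^2\log n}$ transcripts, for a constant $C$. By Lemma~\ref{lem:rect}, the fraction of typed labelings on which the algorithm finishes within $\rho$ rounds is at most
\[
4\cdot(3/4)^N\cdot2^{C\rho\beta k^2\log n}.
\]
This is at most $\frac12$ for $\rho=\lfloor\gamma n/(\beta k^2\log n)\rfloor$ and a sufficiently small constant $\gamma>0$. Averaging over the random bits, we find a typed labeling on which the deletion takes at least $\rho+1$ rounds with probability at least $\frac12$.
\end{proof}

\subsection{The Lower Bound on Sequential Update Time}

In the online matrix-vector problem (OMv), we are given a Boolean $N\times N$ matrix $A$ and then $N$ Boolean vectors, one at a time. For each vector $v$, we must output the Boolean product $Av$ before we see the next one. The \emph{OMv conjecture}~\cite{HKNS} states that there is no constant $\delta>0$ for which this can be done in time $O(N^{3-\delta})$ with error probability at most $\frac13$.

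We assume that a sequential dynamic algorithm gives access to its matching through queries that return the mate of a given vertex.

\begin{theorem}\label{thm:omv}
Let $0<\varepsilon<1$. Suppose that an algorithm maintains a 3-maximal matching of an initially empty bipartite graph on $n$ vertices. Suppose also that, on every fixed sequence of $T$ updates and queries, it has expected running time $O((T+n^2)\,n^{1-\varepsilon})$ and is correct throughout with probability at least $\frac23$. Then OMv can be solved in time $O(N^{3-\varepsilon/2}\log N)$ with error probability at most $\frac13$.
\end{theorem}

Since $m\le n^2$, this proves Result~\ref{res:3}(b). As in earlier reductions~\cite{AVW,HKNS}, we use pendant edges to switch vertices off. The additional idea is to make the graph so unbalanced that only a few columns can be matched to rows. We can afford to check those columns directly, and 3-maximality guarantees that the others can be ignored.

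\begin{proof}
Split the rows of $A$ into $O(N^{\varepsilon/2})$ groups of at most $s=\lceil N^{1-\varepsilon/2}\rceil$ rows. For each group, we run the algorithm on a separate bipartite graph with $O(N)$ vertices. It has a vertex $a_i$ for each row $i$ of the group, and two vertices $c_j$ and $p_j$ for each column $j$. We first insert $\set{a_i,c_j}$ whenever $A_{ij}=1$.

When a vector $v$ arrives, we use at most $N$ updates to ensure that $\set{c_j,p_j}$ is present exactly if $v_j=0$. We then query the mates of all vertices $a_i$. Let $J$ be the set of columns $j$ for which $c_j$ is one of these mates, so that $|J|\le s$. We claim that, if the matching is 3-maximal, then for every row $i$ of the group,
\begin{equation}\label{eq:omv}
(Av)_i=1\iff A_{ij}=v_j=1\text{ for some } j\in J .
\end{equation}
The implication from right to left is immediate. For the converse, let $A_{ij}=v_j=1$, and assume that $j\notin J$. The edge $\set{c_j,p_j}$ is absent, so $c_j$ is free. By maximality, its neighbor $a_i$ is matched to some $c_{j'}$, where $j'\in J$ and $A_{ij'}=1$. If $v_{j'}=0$, then $p_{j'}$ is a free neighbor of $c_{j'}$, and $(c_j,a_i,c_{j'},p_{j'})$ is a 3-augmenting path. Hence $v_{j'}=1$, which proves~\eqref{eq:omv}.

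We evaluate the right side of~\eqref{eq:omv} for the whole group in time $O(s^2)$. Over all $N$ vectors, one group needs $O(N^2)$ updates and queries, and this sequence does not depend on the random choices of the algorithm. Its expected time is $O(N^{3-\varepsilon}+Ns^2)=O(N^{3-\varepsilon})$.

We stop an execution when it exceeds six times this bound. By Markov's inequality, it finishes correctly with probability at least $\frac23-\frac16=\frac12$. For each group, we run $\lceil\log_2(3N)\rceil$ independent executions side by side, and we report $(Av)_i=1$ if any of them finds a column $j$ with $A_{ij}=v_j=1$. Such a report is never wrong, so one correct execution per group suffices. A union bound over the at most $N$ groups gives error probability at most $\frac13$. The total time is $O(N^{3-\varepsilon/2}\log N)$.
\end{proof}

\end{document}
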